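# Unlabeled data and the smoothness of cluster boundaries: the critical margin at every Hölder exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh, Nowak and Zhu showed that $m$ unlabeled points in $[0,1]^d$ reveal the decision sets of a mixture with Lipschitz boundaries once the margin exceeds roughly $m^{-1/d}$. We determine the margin that is really needed when the boundaries are graphs of Hölder-$\beta$ functions, for every $\beta>0$ and $d\ge2$. We assume a bounded number of components, with densities and regression functions of smoothness at least $1/2$. The critical margin has exponent $2\beta/(3\beta+d-1)$ for $\beta\le1$, exponent $2/(d+2)$ for $1\le\beta\le2-2/d$, and exponent $\beta/(\beta+d-1)$ for larger $\beta$. For $\beta<2-2/d$ the value of unlabeled data fades gradually as the margin shrinks. For smoother boundaries it disappears within a polylogarithmic window. These facts follow from bounds on the minimax regression error that agree up to a polylogarithmic factor in $m$. The lower bound uses overlapping components, whose number depends only on $d$ and $\beta$.

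## 1 Introduction

Semi-supervised learning (SSL) under the cluster assumption uses unlabeled data to find the sets on which the target function is smooth. Its success depends on how close together the boundaries of those sets may lie, a distance called the margin.

Singh, Nowak and Zhu [1] made this quantitative for $n$ labeled and $m$ unlabeled points. Suppose the boundaries are Lipschitz and the margin exceeds a multiple of $((\log m)^2/m)^{1/d}$. They show that SSL then matches a clairvoyant learner, which knows the decision sets, up to an error $O(1/m+n((\log m)^2/m)^{1/d})$. Their errata add a negligible term. Below this margin their analysis gives no gain over supervised learning (SL).

Other formulations of the cluster assumption use level sets [2] or density-sensitive metrics [3, 4], and [5] asks in general when unlabeled data can improve a rate. In density-based and graph-based clustering, the required separation is again tied to the spacing of the sample [6, 7]. A single Hölder-$\beta$ boundary can be estimated at the classical rate $m^{-\beta/(\beta+d-1)}$ [8]. We know of no published work that determines the margin needed by SSL when several such boundaries run close together.

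We make three contributions.

1) **Decision set estimation** - We recover the decision sets, locally and away from their boundaries, for every $\beta>0$. For $\beta<1$ the model lies outside the scope of [1]. For $\beta>1$, and for $\beta=1$ when $d\ge3$, we allow polynomially smaller margins than [1].

2) **Minimax rates** - We bound the regression error from above and below as a function of $n$, $m$ and the margin. If the class allows enough overlapping components, the bounds agree up to a polylogarithmic factor in $m$.

3) **A phase transition** - For such classes, raising $\beta$ from $1$ to $2-2/d$ does not change the exponent of the critical margin. From $\beta=2-2/d$ on, the benefit of unlabeled data is all or nothing.

Several of our tools have precedents. Müller and Stadtmüller [9] estimate a sum of squared jumps from lagged differences in one dimension. Sample splitting for quadratic functionals appears in [10], and scanning of anisotropic strips in [11]. Our lower bound follows the strategy of Arias-Castro, Candès, Helgason and Zeitouni [12], who bound the overlap of two multiscale random paths taken from [13]. Its last step adapts the idea of Khas'minskii's lemma [14].

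## 2 Model distributions and the margin

Let $d\ge2$ and $D=d-1$. Write $x=(u,z)\in[0,1]^D\times[0,1]$. Let $H^s(A)$ denote the functions whose partial derivatives of order at most $\ell=\lceil s\rceil-1$ are bounded by $A$, and whose derivatives of order $\ell$ are Hölder-$(s-\ell)$ with constant $A$.

Fix $\alpha\ge1/2$ and $\beta>0$. The marginal density is $p=\sum_{k=1}^Kq_k\mathbf 1_{C_k}$ with $K\le\bar K$, where the mixing weights are absorbed into the $q_k$. We assume:

1. $C_k=\{g_k^{(1)}(u)\le z\le g_k^{(2)}(u)\}$, where the boundary functions take values in $[0,1]$ and belong to $H^\beta(L)$.
2. $q_k\in H^\alpha(B)$ on $\mathbb R^d$, and $q_k\ge b>0$ on $C_k$.
3. $|Y|\le1$, and the regression function of component $k$ is some $f_k\in H^\alpha(B)$ on $\mathbb R^d$.

As in the errata to [1], the absolute margin is the minimum of $\inf_u|g(u)-g'(u)|$ over all pairs among the $2K$ boundary functions. Let $\mathcal P(\gamma)$ be the class of models with absolute margin at least $\gamma>0$. Both gaps and overlaps are allowed.

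The boundaries do not cross, so we relabel them $g_1<\dots<g_{2K}$. The *decision sets* are the layers into which these graphs cut the cube. The decision sets of [1] are unions of layers.

We observe $n$ labeled and $m$ unlabeled independent points. Constants $c,C,C_0,m_0,\dots$ depend only on $d,\alpha,\beta,\bar K,b,B,L$, which are treated as known.

## 3 Learning the decision sets

Define
$$\kappa=D-\beta-D(\beta-1)_+ .$$
Then $\kappa>0$ exactly when $\beta<2-2/d$. With $\mu=m\gamma^{1+D/\beta}$, define the *resolution*
$$
\rho(m,\gamma)=\begin{cases}
m^{-\beta/(\beta+D)}&\text{if }\mu\ge1,\\
\gamma\,\mu^{-2\beta/\kappa}&\text{if }\mu<1,\ \kappa>0,\\
\infty&\text{if }\mu<1,\ \kappa\le0 .
\end{cases}
$$
It is nonincreasing in both arguments. In the middle case,
$$\rho(m,\gamma)=\big(m^2\gamma^{\,3+D/(\beta\wedge1)}\big)^{-\beta/\kappa}.\tag{1}$$

The resolution can be much coarser than the margin, so we cannot rely on paths that stay inside a decision set. We instead estimate a feature that tells the sets apart. Let $s_i(u)\in[b^2,B^2]$ be the squared jump of $p(u,\cdot)$ at $g_i(u)$, with $p$ extended by zero for $z\notin[0,1]$. Put
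$$V(u,z)=\sum_is_i(u)\,\mathbf 1\{g_i(u)\le z\}.$$
This function varies slowly within a layer and rises by at least $b^2$ across each boundary. We estimate it by counting pairs of unlabeled points in thin cells aligned with polynomial surfaces.

**Lemma 1.** *There are constants $C_0,C,\delta_0>0$ and $m_0$ with the following property. For $m\ge m_0$, put $m_-=m/(C_0\log m)$, $\rho=\rho(m_-,\gamma)$ and*
$$\mathcal B=\{(u,z):\min_i|z-g_i(u)|\le C\rho\}.$$
*One can construct a relation $\leftrightarrow$ from $\gamma$ and the unlabeled data such that, for every model in $\mathcal P(\gamma)$, the following holds with probability at least $1-1/m$. For all $x,x'\notin\mathcal B$ with $\|u-u'\|_\infty\le\delta_0$,*
$$x,x'\text{ lie in the same decision set}\quad\text{if and only if}\quad x\leftrightarrow x'.$$
*If $\gamma>C\rho$, the restriction on $\|u-u'\|_\infty$ can be dropped.*

## 4 Performance relative to a clairvoyant learner

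A clairvoyant learner predicts at $x$ from the labeled data and the knowledge of which labeled points share the decision set of $x$. Call it *local* if it uses this knowledge only for labeled points within distance $\delta_0$ of $x$. Local polynomial methods with a small enough window are of this kind.

**Corollary 1.** *Suppose the loss is bounded and a local clairvoyant learner has expected excess risk at most $\epsilon_2(n)$ on $\mathcal P(\gamma)$. For $m\ge m_0$, some semi-supervised learner has expected excess risk at most*
$$\epsilon_2(n)+O\big(1/m+n\,\rho(m_-,\gamma)\big)$$
*on $\mathcal P(\gamma)$. Locality is not needed if $\gamma$ exceeds a large enough multiple of $(\log m/m)^{\beta/(\beta+D)}$.*

At $\beta=1$, the last sentence gives the guarantee of [1] with one logarithm fewer. For regression we can also remove the factor $n$ and prove a converse.

## 5 Minimax rates for density-adaptive regression

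Let $f(x)=\mathbb E[Y\mid X=x]$, and let the risk of $\hat f$ be $\mathbb E\int(\hat f-f)^2p$. Put
$$\Phi(n,m,\gamma)=n^{-2\alpha/(2\alpha+d)}+\min\big\{n^{-\beta/(\beta+D)},\ \rho(m,\gamma)\big\}.$$
Let $R$ be the least nonnegative integer with $2R+1\ge D/(\beta\wedge1)$.

**Theorem 1.** *Let $d\ge2$, $\alpha\ge1/2$, $\beta>0$, $0<\gamma\le1/8$, $n\ge2$ and $m\ge\max(n,m_0)$.*

*(a) There is a semi-supervised learner, not depending on $\gamma$, whose risk on $\mathcal P(\gamma)$ is at most*
$$C\,\Phi\big(n,\ m/(C_0\log m),\ \gamma\big).$$

*(b) Suppose $\bar K\ge R+2$, $b\le2^{-R-1}$, $B\ge4$ and $L\ge1$. Then the worst-case risk of every learner on $\mathcal P(\gamma)$ is at least*
$$c\,\Phi\big(n,\ m(\log m)^{C_1},\ \gamma\big).$$

Under the conditions of (b), the proof also shows that the SL minimax rate is $n^{-2\alpha/(2\alpha+d)}+n^{-\beta/(\beta+D)}$. The first term is the clairvoyant rate, so there is room for improvement exactly when $2\alpha/d>\beta/D$. Combining the theorem with (1) identifies the critical margin.

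**Corollary 2.** *Assume the conditions of Theorem 1(b). Let $\gamma=m^{-\xi}$ for a fixed $\xi>0$, and let*
$$\zeta=\max\Big\{\frac{2}{3+D/(\beta\wedge1)},\ \frac{\beta}{\beta+D}\Big\}.$$
*If $\xi<\zeta$, there is $c_\xi>0$ such that, for large $m$, SSL attains the clairvoyant rate for all $n\le m^{c_\xi}$. If $\xi>\zeta$, then for large $m$ and all $n\le m$ the SSL and SL minimax risks have the same order.*

| Boundary smoothness | Critical margin $m^{-\zeta}$ | Loss of benefit as the margin shrinks | Margin required in [1] |
|---|---|---|---|
| $0<\beta<1$ | $m^{-2\beta/(3\beta+d-1)}$ | gradual | not covered |
| $1\le\beta<2-2/d$ | $m^{-2/(d+2)}$ | gradual | $m^{-1/d}$ |
| $\beta\ge2-2/d$ | $m^{-\beta/(\beta+d-1)}$ | all or nothing | $m^{-1/d}$ |

*Table 1: The three regimes under the conditions of Theorem 1(b), ignoring logarithms.*

The exponent $\kappa$ has an informal explanation. Divide a region into $\Lambda^D$ cells and draw two independent surfaces of regularity $\beta$. In a given cell their heights agree, to the accuracy natural for that cell, with probability about $\Lambda^{-\beta}$. Their slopes agree with probability about $\Lambda^{-D(\beta-1)_+}$. So they are tangent in about $\Lambda^\kappa$ cells. A thin wall whose jumps cancel correlates with a guessed wall mainly at such tangencies. When $\kappa\le0$ there are too few of them for weak evidence to accumulate.

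## 6 Concluding remarks

The margin at which unlabeled data stop helping is governed by the regularity of the boundaries, and it generally differs from the spacing of the sample.

Our results have limits. The logarithmic factors are not sharp, and the estimator is not designed to be computationally efficient. The lower bound uses $R+2$ overlapping components, which is at most three when $d\le4$ and $\beta\ge1$. We do not claim it for subclasses with fewer components or with disjoint components, where smaller margins may suffice.

## 7 Proofs

### 7.1 Proof of Lemma 1

We may assume $\rho$ is below a small constant, since otherwise a large $C$ makes $\mathcal B$ the whole cube. Set
$$\gamma'=\min\{\gamma,m_-^{-\beta/(\beta+D)}\},\qquad T=1/\lfloor\rho^{-1/\beta}\rfloor,\qquad r=T^\beta,$$
$$t=\gamma'^{1/\beta},\qquad\Lambda=T/t,\qquad\mu=m_-\gamma't^D .$$
Then $\gamma'\le\rho\le r\le2^\beta\rho$ and $\Lambda\ge1$. The definition of $\rho$ and the bound $\kappa\le D$ give
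$$\mu^2\Lambda^\kappa\ge c,\qquad\mu\Lambda^D\ge c.\tag{2}$$
Let $\eta=b^2/(200\bar K)$. Below, $o(1)$ denotes a quantity that tends to zero with $T$, uniformly over the class. The functions $s_i$ are uniformly equicontinuous over the class.

**1. Polynomial tubes.** Partition $[0,1]^D$ into cubes $Q$ of side $T$ and corner $u_Q$, and let $\|\cdot\|_Q$ be the supremum norm on $Q$. Let $\mathcal N_Q$ consist of the polynomials of degree less than $\beta$ in $(u-u_Q)/T$ with coefficients in $r\mathbb Z\cap[-L-1,L+1]$.

On $Q$, a function $g\in H^\beta(L)$ differs from its Taylor polynomial by $O(r)$. If $\beta>1$, their gradients differ by $O(r/T)$. This has three consequences.

- (i) Some $P\in\mathcal N_Q$ satisfies $\|g-P\|_Q\le C_*r$.
- (ii) For each $w$ there is $w'>w$ with the following property. If $P\in\mathcal N_Q$ and $\|g-P\|_Q\ge w'r$, then $|g-P|\le(w+1)r$ on at most a fraction $\eta/(4\bar KB^2)$ of $Q$.
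- (iii) If $P\in\mathcal N_Q$ and $\|g-P\|_Q\le wr$, the oscillation of $g-P$ on a subcube of side $\tau$ is at most $C_w\tau r/T$ for $\beta>1$, and at most $C\tau^\beta$ for $\beta\le1$.

For (ii), consider polynomials $\pi$ of bounded degree and supremum norm one on the unit cube. The measure of $\{|\pi|\le\epsilon\}$ tends to zero with $\epsilon$ uniformly in $\pi$, because the family is compact and each zero set is null. For (iii), use equivalence of norms on polynomials when $\beta>1$. When $\beta\le1$, $P$ is constant.

Put $S=16\bar K^2$ and $W_0=1$. For $0\le s<S$, define $w_s=W_s+C_*+1$ and $W_{s+1}=2w_s'+C_*$.

Fix an integer $N\ge8\bar KB^2/\eta$, and let $\varepsilon=\gamma'/4$ and $h=\varepsilon/N$. Divide each $Q$ into equal subcubes $Q'$ of side $\tau\in[\tau_0/2,\tau_0]$, where $\tau_0=\delta t\Lambda^{-(\beta-1)_+}$. Choose the constant $\delta$ so small that the oscillation in (iii) is at most $h$ for every $w=w_s$.

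For $P\in\mathcal N_Q$ and $w\in\{w_s\}$, consider the cells
$$e=\{(u,z):u\in Q',\ lh\le z-P(u)<(l+1)h\},\qquad l\in\mathbb Z,\ |l|h\le wr.$$
Each has volume $\nu=\tau^Dh$. With $F(u,z)=p(u,z+\varepsilon)-p(u,z)$, define
$$\theta_e=\frac1\nu\int_eF,\qquad\Psi_p(Q,P,w)=\frac{\nu}{\varepsilon T^D}\sum_e\theta_e^2 .$$

**2. What a tube measures.** Call $g_i$ *inside* if $\|g_i-P\|_Q\le(w-1)r$, and *outside* if $\|g_i-P\|_Q\ge w'r$. We claim that if every boundary is inside or outside, then
$$\Big|\Psi_p(Q,P,w)-\sum_{i\text{ inside}}s_i(u_Q)\Big|\le\eta.\tag{3}$$

An interval $(z,z+\varepsilon)$ contains at most one boundary. Almost everywhere, $F=\pm\sqrt{s_i(u)}+O(\varepsilon^{\alpha\wedge1})$ if it contains $g_i(u)$, with a sign depending only on $i$. If it contains none, $F=O(\varepsilon^{\alpha\wedge1})$.

Let $\pi_i$ be the fraction of $Q$ on which $|g_i-P|\le(w+1)r$. Jensen's inequality gives
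$$\Psi_p\le\sum_i\pi_i\,s_i(u_Q)+o(1)+Cr\varepsilon^{2(\alpha\wedge1)-1}.$$
The last term is $o(1)$ because $\alpha\ge1/2$. Thus $\Psi_p\le C$ for every tube, and (ii) gives the upper half of (3).

If $g_i$ is inside, then by (iii) at least $N-2$ cells over each $Q'$ lie in $\{z<g_i(u)<z+\varepsilon\}$, up to null sets. These cells contribute at least $(1-2/N)s_i(u_Q)-o(1)$ to $\Psi_p$. Different boundaries use different cells, so the lower half follows.

**3. Estimating the tube statistics.** From $M$ unlabeled points, estimate $\theta_e$ by the empirical mass of $e+(0,\varepsilon)$ minus that of $e$, divided by $\nu$. The resulting vector $\hat\theta$ is unbiased. The cells are disjoint, as are their translates, so for any vector $v$,
$$\operatorname{Var}\langle v,\hat\theta\rangle\le4\|p\|_\infty|v|^2/(M\nu).$$

Let $\hat\theta'$ be an independent copy, and let $\Sigma$ be the covariance matrix. Then $\langle\hat\theta,\hat\theta'\rangle$ has mean $|\theta|^2$ and variance $\operatorname{tr}\Sigma^2+2\theta^\top\Sigma\theta$. There are at most $CT^Dr/\nu$ cells, and $|\theta|^2\le C\varepsilon T^D/\nu$. So for $M\ge m_-$, the corresponding unbiased estimate of $\Psi_p$ has variance at most
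$$\frac{Cr}{M^2\gamma'^3\tau^DT^D}+\frac{C}{M\gamma'T^D}\le\frac{C(m_-/M)^2}{\mu^2\Lambda^\kappa}+\frac{C\,m_-/M}{\mu\Lambda^D}\le\frac{Cm_-}{M},$$
where the last step uses (2).

Take $M$ to be a large constant multiple of $m_-$. By Chebyshev's inequality, the error exceeds $\eta$ with probability at most $1/4$. Let $\hat\Psi$ be the median over $\lfloor m/(2M)\rfloor\ge cC_0\log m$ independent repetitions. Since $r\ge1/m$, there are at most $m^C$ triples $(Q,P,w)$. For large $C_0$, Hoeffding's inequality and a union bound give $\|\hat\Psi-\Psi_p\|_\infty\le\eta$ with probability at least $1-1/m$. We work on this event.

Fix a finite subfamily of $\mathcal P(\gamma)$ whose vectors $\Psi$ are $\eta$-dense among those of the class. Let $\hat p$ be the member whose vector is closest to $\hat\Psi$, and let $\hat V$ be its feature. Then $\|\Psi_{\hat p}-\Psi_p\|_\infty\le3\eta$.

**4. Comparing the two models.** Fix $Q$ and pool the boundaries of $p$ and $\hat p$. There are fewer than $S$ pairs. Hence, for some $s<S$, no pair has $\|\cdot\|_Q$-distance in $(W_sr,W_{s+1}r]$. Since $W_{s+1}\ge2W_s$, being within distance $W_sr$ is an equivalence relation.

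For each equivalence class, choose $P$ by applying (i) to one member. With $w=w_s$, all members of the class are inside and all other boundaries are outside. Applying (3) to both models, the true and estimated sums of squared jumps in the class differ by at most $5\eta<b^2$. In particular, every class contains boundaries of both models, and there are at most $2\bar K$ classes.

Choose the constant in $\mathcal B$ so that $C\rho\ge W_Sr$. If $x\notin\mathcal B$ lies over $Q$, each class passes entirely above or entirely below $x$. Therefore
$$|\hat V(x)-V(x)|\le10\bar K\eta+o(1)\le b^2/16 .$$

Choose $\delta_0$ so that $\sum_i|s_i(u)-s_i(u')|\le b^2/16$ whenever $\|u-u'\|_\infty\le\delta_0$. For two such points outside $\mathcal B$, the difference $|\hat V(x)-\hat V(x')|$ is at most $3b^2/16$ if they share a layer, and at least $13b^2/16$ otherwise. So we may define
$$x\leftrightarrow x'\iff|\hat V(x)-\hat V(x')|\le b^2/2.\tag{4}$$

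If $\gamma>C\rho$, each class contains exactly one boundary of each model. The number of boundaries below any $x\notin\mathcal B$ is then the same for $p$ and $\hat p$. In this case, sharing a layer of $\hat p$ is a relation that works at all distances. ∎

### 7.2 Proof of Corollary 1

Run the clairvoyant learner with $\leftrightarrow$ in place of the true relation. Its prediction at a test point $X$ is unchanged unless the event of Lemma 1 fails or one of $X,X_1,\dots,X_n$ lies in $\mathcal B$. This has probability at most $1/m+C(n+1)\rho$, and the loss is bounded. The last assertion follows from the last assertion of Lemma 1. ∎

### 7.3 Proof of Theorem 1(a)

We use two standard facts. First, a Hölder-$s$ ball on $[0,1]^k$ has a supremum-norm $\epsilon$-net of log-cardinality $O(\epsilon^{-k/s})$ [15]. Second, least squares over a finite class $\mathcal F$ of $[-1,1]$-valued functions, chosen independently of the labeled sample, has risk at most
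$$C\min_{g\in\mathcal F}\int(g-f)^2p+C\,\frac{1+\log|\mathcal F|}{n}\tag{5}$$
by [16, Theorem 7.1].

On a layer covered by a nonempty set $I$ of components, $f=\sum_Iq_kf_k/\sum_Iq_k$, and the denominator is at least $b$. Replace the reciprocal by a smooth function that agrees with it on $[b,\infty)$. This shows that $f$ agrees on the layer with a member of $H^\alpha(C)$. Let $\mathcal G$ be an $n^{-\alpha/(2\alpha+d)}$-net of this ball, clipped to $[-1,1]$.

**1. Using the unlabeled data.** Partition the cube according to horizontal blocks of side at most $\delta_0$ and bins of $\hat V$ of length $b^2/2$. There are $O(1)$ parts. On the event of Lemma 1, rule (4) shows that each part, with $\mathcal B$ removed, lies in one layer.

Let $\mathcal F$ consist of the functions that agree with a member of $\mathcal G$ on each part. Apply (5) conditionally on the unlabeled data. Since $1/m\le1/n$, the risk is $O(n^{-2\alpha/(2\alpha+d)}+\rho(m_-,\gamma))$.

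**2. Using labels alone.** Use instead all partitions generated by $2\bar K$ graphs from an $\epsilon$-net of $H^\beta(L)$. By (5), the risk is $O(n^{-2\alpha/(2\alpha+d)}+\epsilon+\epsilon^{-D/\beta}/n)$. Take $\epsilon=n^{-\beta/(\beta+D)}$.

**3. Unknown margin.** Using half of the labels, fit the estimator of step 2, and fit that of step 1 with margin $m_-^{-\beta/(\beta+D)}$. If $\kappa>0$, also fit step 1 with each smaller margin $\gamma_i$ that solves $\rho(m_-,\gamma_i)=1/i$ for an integer $i\le n$.

The classes $\mathcal P(\gamma)$ are nested, so one of these at most $n+2$ candidates attains the claimed bound. Select a candidate by least squares on the other half of the labels. By (5), this costs a constant factor and $O(\log n/n)$, which is absorbed. ∎

### 7.4 Proof of Theorem 1(b)

Fix a smooth function $0\le\varphi\le1$, equal to one on $[-1,2]^D$ and supported in $[-2,3]^D$. For a dyadic cube $Q\subset[0,1]^D$ of side $t$ and lowest corner $u_Q$, put $\varphi_Q(u)=\varphi((u-u_Q)/t)$.

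For a dyadic length $T$, choose a family $\mathcal A$ of at least $cT^{-D}$ cubes of side $T$ whose bumps have disjoint supports. For $\omega\in\{\pm1\}^{\mathcal A}$, set
$$G_\omega=\tfrac12+c_0T^\beta\sum_{Q\in\mathcal A}\omega_Q\varphi_Q ,$$
where $c_0\le1/8$ is small enough that $G_\omega\in H^\beta(3/4)$.

**1. The classical terms.** With a single uniform component, the unlabeled data carry no information. Assouad's lemma [17] with $\pm1$ responses gives the usual bound $cn^{-2\alpha/(2\alpha+d)}$.

Next take two components with equal constant densities: the whole cube with $Y=0$, and $\{1/4\le z\le G_\omega(u)\}$ with $Y=1$. The absolute margin is at least $1/8$. Flipping one sign changes the law of an observation by $O(T^{D+\beta})$ in total variation. It changes $f$ by $1/2$ on a box of mass at least $cT^{D+\beta}$. Taking $(n+m)T^{D+\beta}$ to be a small constant, Assouad's lemma gives $c(n+m)^{-\beta/(\beta+D)}$. This also holds for $m=0$.

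Put $m_+=m(\log m)^{C_1}$. It remains to treat $\gamma<m_+^{-\beta/(\beta+D)}$. We may assume $\gamma\ge1/m$, because the classes are nested and $\rho(m_+,1/m)\ge1$ for large $m$.

**2. A wall whose jumps cancel.** Let $K=R+2$ and $a_i=2^{-R}\binom{R+1}{i}$ for $0\le i\le R+1$. Given a surface $G$ near height $1/2$, define
$$C_i=\Big\{\tfrac{i}{8K}\le z\le G(u)+i\gamma\Big\}\quad(i\text{ odd}),\qquad C_i=\Big\{G(u)+i\gamma\le z\le1-\tfrac{i}{8K}\Big\}\quad(i\text{ even}).$$
Let $q=\sum_ia_i\mathbf 1_{C_i}$ and $p=q/\int q$. Odd components have label $0$ and even components have label $1$.

The odd weights and the even weights each sum to one. Hence, almost everywhere,
$$q=q_0+\sigma\Big(\frac{z-G(u)}\gamma\Big),\qquad\sigma(y)=\sum_i(-1)^ia_i\mathbf 1\{y\ge i\},$$
where $q_0$ does not depend on $G$ and equals one for $z\in[1/4,3/4]$. The step function $\sigma$ is supported in $[0,R+1]$, and its Fourier transform satisfies
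$$|\hat\sigma(k)|=2^{-R}\,\frac{|1-e^{-\mathrm ik}|^{R+1}}{|k|}\le C\min(|k|^R,|k|^{-1}).\tag{6}$$

**3. A random surface.** Let $T$ be the largest dyadic length with
$$T^\beta\le\min\big\{c_2n^{-\beta/(\beta+D)},\ 2^{\beta+2}Kc_0^{-1}\rho(m_+,\gamma)\big\},$$
where $c_2$ is a small constant. We have $\rho(m_+,\gamma)\ge\gamma$, and $n^{-\beta/(\beta+D)}/\gamma\to\infty$ as $m\to\infty$, uniformly in $n\le m$. So $K\gamma\le c_0T^\beta/4$ for large $m$.

Put $t_j=2^{-j}T$ and $v_j=t_j^\beta$. Let $J$ be the largest index with $v_J\ge\gamma$, so that $J\le C\log m$. Cubes of side $t_j$ are said to have level $j$.

Attach to each cube of level $0,\dots,J$ independent variables $\xi_{Q,0},\dots,\xi_{Q,D}$, each the hyperbolic tangent of a standard Gaussian. Their common density is smooth and compactly supported, so their characteristic function $\chi$ decays faster than any power. With $a=c_1/(J+1)$, define
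$$G=G_\omega+\sum_{j=0}^JG_j,\qquad G_j(u)=av_j\sum_{Q\text{ of level }j}\varphi_Q(u)\Big(\xi_{Q,0}+\sum_{l=1}^D\xi_{Q,l}\frac{(u-u_Q)_l}{t_j}\Big).$$

Each $G_j$ lies in $H^\beta(Ca)$ and is bounded by $Cav_j$. For small $c_1$, therefore, $G\in H^\beta(1)$ and $|G-G_\omega|\le c_0T^\beta/4$. Also $\int q\in[1/4,2]$, so every realization belongs to $\mathcal P(\gamma)$.

For $Q\in\mathcal A$, consider the box $Q\times\{|z-1/2|<c_0T^\beta/2\}$. On it, $p\ge1/2$ and $f=(1-\omega_Q)/2$. Given $\hat f$, guess $\omega_Q$ according to which of the constants $0$ and $1$ is closer to $\hat f$ in $L^2$ of the box. Each wrong guess contributes at least $cT^{D+\beta}$ to the loss.

**4. The information in the data.** Give $\omega$ the uniform prior. Generate a Poisson process with intensity $\lambda q$, where $\lambda=16m$. Order its points at random and label the first $n$. With probability at least $1-1/m$ there are at least $n+m$ points. In that case the first $n+m$ form a sample with the required law.

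Let $P_\omega$ be the law of the unlabeled process, averaged over $\xi$. Let $P_0$ be the Poisson law with intensity $\lambda q_0$. Let $G'$ be an independent copy of $G$ with the same $\omega$, and put $\Delta=G-G'$. The Poisson likelihood formula gives
$$\mathbb E_{P_0}\Big(\frac{dP_\omega}{dP_0}\Big)^2=\mathbb Ee^Z,\qquad Z=\lambda\int A(\Delta(u))\,du,\qquad A(y)=\int\sigma\Big(\frac z\gamma\Big)\sigma\Big(\frac{z+y}\gamma\Big)dz.$$
Hence $\mathrm{KL}(P_\omega\|P_0)\le\log\mathbb Ee^Z$.

Put $\mu=m\gamma^{1+D/\beta}$ and $\Lambda=T/\gamma^{1/\beta}$. We have $\mu\le(\log m)^{-C_1}$. If $\kappa>0$, the choice of $T$ gives $\Lambda^\kappa\le C(\mu(\log m)^{C_1})^{-2}$. In all cases,
$$\mu+\mu^2\Lambda^{\kappa_+}\le C(\log m)^{-C_1}.$$
Take $C_1=C_2+1$, with $C_2$ from Proposition 1 below. For large $m$, the mutual information between $\omega$ and the process is then at most $|\mathcal A|/200$.

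Labels are binary, and they are determined by location outside the slab $|z-1/2|\le2c_0T^\beta$. Their conditional entropy is therefore at most $CnT^\beta$, which is at most $|\mathcal A|/200$ for small $c_2$.

Let $I_Q$ be the mutual information between $\omega_Q$ and all the data. The signs are independent, so $\sum_QI_Q\le|\mathcal A|/100$. By Pinsker's inequality, any guess of $\omega_Q$ errs with probability at least $1/2-\sqrt{I_Q/2}$. The average of these bounds exceeds $0.4$. After discarding the event that there are too few points, at least $|\mathcal A|/3$ guesses are wrong in expectation. The risk is thus at least $cT^\beta$, as required. ∎

**Proposition 1 (Overlap of two random walls).** *There is a constant $C_2$ such that, whenever*
$$\epsilon:=(J+2)^{C_2}\big(\mu+\mu^2\Lambda^{\kappa_+}\big)\le1,$$
*we have $\log\mathbb Ee^Z\le\epsilon T^{-D}$.*

*Proof.* In this proof, $\lesssim$ hides a factor $(J+2)^C$. This absorbs constants and fixed powers of $1/a$.

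**1. Revealing one level at a time.** Let $\mathcal F_j$ be generated by the variables of levels below $j$ in both copies, and let $\Delta_j=\sum_{i<j}(G_i-G_i')$. Then
$$Z_j:=\mathbb E[Z\mid\mathcal F_j]=\lambda\int A_j(u,\Delta_j(u))\,du,\qquad A_j(u,y)=\mathbb EA\big(y+\Delta(u)-\Delta_j(u)\big).$$
Here $A_{J+1}(u,\cdot)=A$ and $\hat A(k)=\gamma^2|\hat\sigma(\gamma k)|^2$. For $j\le J$, the variable $\Delta(u)-\Delta_j(u)$ contains an independent summand $av_j\xi_{Q,0}$, where $Q$ is a level-$j$ cube containing $u$. Hence
$$|\hat A_j(u,k)|\le\gamma^2|\hat\sigma(\gamma k)|^2\,|\chi(av_jk)|.\tag{7}$$

By the choice of $R$,
$$\mu_j:=\lambda t_j^D\gamma(\gamma/v_j)^{2R+1}=16\mu(\gamma/v_j)^{2R+1-D/\beta}\le16\mu .$$
Fourier inversion with (6) and (7) gives $|Z_0|\lesssim\mu_0T^{-D}\lesssim\mu T^{-D}$.

Fix $j\le J$, and put $\Gamma_u=v_j\partial_yA_{j+1}(u,\cdot)$ and $w(k)=\min(|k|^{2R+1},|k|^{-1})$. Then
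$$|\hat\Gamma_u(k)|\lesssim\gamma^2(\gamma/v_j)^{2R}w(v_jk),\qquad\|\Gamma_u\|_\infty\lesssim\gamma(\gamma/v_j)^{2R+1}.\tag{8}$$
For $j<J$, both bounds follow from (6), (7) and the rapid decay of $\chi$. For $j=J$, use (6), $v_J\asymp\gamma$ and $\|A'\|_\infty\le C$.

For a level-$j$ cube $Q$, define
$$\Xi_Q=\sum_\psi\Big(\lambda\int\psi(u)\,\Gamma_u(\Delta_{j+1}(u))\,du\Big)^2,$$
where $\psi$ ranges over $\varphi_Q$ and the $D$ functions $\varphi_Q(u)(u-u_Q)_l/t_j$. Let $\Xi=\sum_Q\Xi_Q$.

As a function of the level-$j$ Gaussians, $Z_{j+1}$ is Lipschitz, and its squared gradient is at most $2\Xi$ almost surely. The finitely many corners of $A$ cause no difficulty, since each $\Delta(u)$ has a density.

The Maurey–Pisier inequality [18] states that
$$\mathbb Ee^{F-\mathbb EF}\le\mathbb Ee^{(\pi^2/8)|\nabla F|^2}$$
for a Lipschitz function $F$ of a standard Gaussian vector. Applying it conditionally on $\mathcal F_j$ gives
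$$\mathbb Ee^{(J+1)(Z_{j+1}-Z_j)}\le\mathbb Ee^{\vartheta\Xi},\qquad\vartheta=3(J+1)^2.\tag{9}$$

**2. A two-point estimate.** We claim that for $0\le i\le j+1$,
$$\mathbb E[\Xi_Q\mid\mathcal F_i]\lesssim\mu^2\,2^{(j-i)(\kappa-D)}.\tag{10}$$
For $i\in\{j,j+1\}$, this follows from the supremum bound in (8).

For $i<j$, let $Q^*$ be the level-$i$ ancestor of $Q$. Then $\varphi_{Q^*}=1$ on the support of $\varphi_Q$. Freeze all variables except those attached to $Q^*$ in the first copy. On the support of $\varphi_Q$, the function $\Delta_{j+1}$ is then a fixed function plus
$$X(u)=av_i\Big(\xi_{Q^*,0}+\sum_l\xi_{Q^*,l}\frac{(u-u_{Q^*})_l}{t_i}\Big).$$

For $u\ne u'$, the pair $(X(u),X(u'))$ has a smooth, compactly supported density. Its characteristic function at $(k,k')$ is
$$\chi\big(av_i(k+k')\big)\prod_l\chi\Big(\frac{av_i}{t_i}\big[(k+k')(u'-u_{Q^*})_l+k(u-u')_l\big]\Big).$$
Since $|u'-u_{Q^*}|\le Ct_i$, the vector of arguments has norm at least $cav_i(|k+k'|+|k||u-u'|/t_i)$. The modulus of the product is therefore
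$$\lesssim(1+v_i|k+k'|)^{-2}\,\big(1+v_i|k||u-u'|/t_i\big)^{-D-1}.\tag{11}$$

Expand each square in $\Xi_Q$ as an integral over $u$ and $u'$. For each pair, evaluate the expectation by Parseval's identity and apply (8) and (11). The frozen part contributes only phases. The last factor of (11) integrates over $u,u'$ to at most
$$Ct_j^D\min\Big(t_j,\frac{t_i}{v_i|k|}\Big)^D\le Ct_j^{2D}\,2^{-(j-i)D(\beta-1)_+}\max(1,|v_jk|^{-D}).$$

Both $w(k)$ and $w(k)\max(1,|k|^{-D})$ are square integrable, because $2R+1\ge D$. By Young's convolution inequality, the remaining integral over $k,k'$ is at most $C/(v_iv_j)$. Altogether,
$$\mathbb E[\Xi_Q\mid\mathcal F_i]\lesssim\frac{\lambda^2\gamma^4(\gamma/v_j)^{4R}t_j^{2D}}{v_iv_j}\,2^{-(j-i)D(\beta-1)_+}=\mu_j^2\,2^{-(j-i)(\beta+D(\beta-1)_+)}.$$
This proves (10).

**3. From conditional means to exponential moments.** Let $M_i=\mathbb E[\Xi\mid\mathcal F_i]$, so that $M_{j+1}=\Xi$. For $i\le j$, group the terms by their level-$i$ ancestors:
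$$M_{i+1}=\sum_{Q^*}U_{Q^*},\qquad U_{Q^*}=\sum_{Q\subset Q^*}\mathbb E[\Xi_Q\mid\mathcal F_{i+1}].$$
Each group has $2^{(j-i)D}$ terms, and $2^J\le\Lambda$. So (10) gives $0\le U_{Q^*}\le y$ for a deterministic $y\lesssim\mu^2\Lambda^{\kappa_+}$ that does not depend on $i$ or $j$. In particular, $\mathbb E\Xi\le yT^{-D}$.

Given $\mathcal F_i$, the variable $U_{Q^*}$ depends only on the variables of level-$i$ cubes within distance $Ct_i$ of $Q^*$. We can therefore split these variables into a constant number $C_3$ of families, each consisting of conditionally independent members. Apply Hölder's inequality across the families, and $e^x\le1+x(1+x)$ for $x\in[0,1]$ within each. For $0\le s\le1/(C_3y)$, this gives
$$\mathbb E[e^{sM_{i+1}}\mid\mathcal F_i]\le\exp\big(s(1+C_3sy)M_i\big).$$

For large $C_2$, the hypothesis ensures $4C_3\vartheta y(J+1)\le1$. Iterate the last inequality from $i=j$ down to $i=0$, starting with $s=\vartheta$. The coefficient stays below $\vartheta(1+2C_3\vartheta y)^{J+1}\le2\vartheta$. Thus
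$$\mathbb Ee^{\vartheta\Xi}\le\exp(2\vartheta yT^{-D}).$$

Finally, apply Hölder's inequality to the $J+1$ increments of $Z_j$ and use (9):
$$\log\mathbb Ee^Z\le Z_0+2\vartheta yT^{-D}\lesssim\big(\mu+\mu^2\Lambda^{\kappa_+}\big)T^{-D}.$$
Enlarging $C_2$ completes the proof. ∎
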